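\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Nout}[1]{\mathcal{N}_{\mathrm{out}}^{#1}}
\newcommand{\lL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ravg}{r^{\mathrm{avg}}}

\title{A Short Proof of the Esteki--Kia Privacy Condition\\ for Static Average Consensus}
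\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Esteki and Kia that determines which agents keep their reference values private from one passive malicious agent when the algorithm of Kia, Cort\'es and Mart\'inez computes a static average. The network is a strongly connected and weight-balanced digraph, the auxiliary states start at zero, and the initial agreement states are arbitrary. We observe that the algorithm is ordinary Laplacian consensus on masked reference values, followed by a separate scalar filter at each agent. This identity takes one line to check, and both directions of the theorem can be read off from it. With every agent counted among its own out-neighbors, a convention that the theorem needs, an agent is private exactly when the malicious agent fails to hear one of that agent's out-neighbors. The identity also gives the set of all reference vectors that the malicious agent cannot rule out.
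\end{abstract}

\section{Introduction}
In the static average consensus problem, each of the agents $\VV=\{1,\dots,N\}$, $N\ge2$, holds a \emph{reference value} $r^i\in\real$ and must drive its \emph{agreement state} $x^i$ to $\ravg=\frac1N\sum_j r^j$. The agents communicate over a strongly connected and weight-balanced digraph $\GG$ (see Section~\ref{sec:setting}). We are concerned with what the exchanged messages reveal about the reference values. The adversary is that of Esteki and Kia~\cite{EK}.

\begin{definition}[Malicious agent]\label{def:mal}
A malicious agent follows the algorithm while trying to infer the reference values of others. It knows (a) the weighted digraph and the algorithm, (b) its own reference value and states at all times, (c) every message of its out-neighbors, and (d) that all agreement states tend to $\ravg$, and hence the number $\ravg$.
\end{definition}

The standard averaging method is the Laplacian algorithm~\cite{OM},
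\begin{equation}\label{eq:lap}
\bx(k+1)=(\bI-\Delta\lL)\,\bx(k),\qquad \bx(0)=\br,
\end{equation}
where $\lL$ is the Laplacian of $\GG$, $\Delta$ is the stepsize, and bold vectors stack the local variables. Its first messages are the reference values themselves. Remedies include encryption~\cite{RGW}, differentially private noise~\cite{NTC}, and perturbations that cancel over time~\cite{MH,MM,RK}. Another remedy, due to Abbe, Khandani and Lo~\cite{AKL} and to Gupta, Katz and Chopra~\cite{GKC}, adds zero-sum masks to the reference values before averaging begins; see~\cite{ML} for masking of time-varying references. Esteki and Kia showed that the algorithm of Kia, Cort\'es and Mart\'inez~\cite{KCM}, displayed as~\eqref{eq:alg} below, protects some agents with no added mechanism. They establish privacy by exhibiting indistinguishable runs with arbitrarily different reference values, and we take this property as the definition.

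\begin{definition}[Privacy preservation]\label{def:priv}
An \emph{execution} is a run of the algorithm in which all agreement states tend to $\ravg$. Two executions are \emph{indistinguishable} if the data in Definition~\ref{def:mal} are the same for both. The privacy of agent $i$ is preserved if, for every execution and every $c\in\real$, some indistinguishable execution has $r^i=c$.
\end{definition}

The main result of~\cite{EK}, Theorem~3.3 there, is a necessary and sufficient condition on the digraph for the privacy of an agent. The proof in~\cite{EK} is the only earlier one we know. It posits two executions whose agreement states differ at a single agent. It then writes the error dynamics separately for that agent, for its in-neighbors and for the remaining agents, sums the equations using weight balance, and solves the resulting constraints for the reference values.

In this paper we replace that analysis by a single identity, Lemma~\ref{lem:cascade}: algorithm~\eqref{eq:alg} is algorithm~\eqref{eq:lap} started at $\br-\lL\bx(0)$ and passed through a scalar filter at each agent. The proof of the theorem (Theorem~\ref{thm:main}) then requires no coupled error dynamics, no partition of the network and no cited result. It covers agents that the malicious agent hears and agents that it does not hear in the same step. The hypotheses are those of~\cite{EK}, and Remark~\ref{rem:wording} explains a convention that the statement in~\cite{EK} leaves implicit. Under the same hypotheses, Theorem~\ref{thm:all} goes on to describe everything the malicious agent learns about~$\br$.

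Several ingredients come from earlier work. The indistinguishable executions we arrive at are those of~\cite[Eqs.~(6)--(7)]{EK}, and our recovery formula is the first-step case of~\cite[Lemma~3.2]{EK}. Shifts of the reference values of the same kind occur, for a different algorithm, in~\cite[Lemma~4.1]{RK}. Proving privacy by conceding all masked values to the adversary is the strategy of~\cite{GKC}. Factoring a distributed algorithm into blocks is also a familiar idea~\cite{VL}, and both~\cite{KCM} and~\cite{EK} use a triangular form in which decoupled filters drive the Laplacian dynamics. Our contribution is to use the opposite order. With the filters placed last, a change in the initial state of one filter cannot spread to any other agent.

\section{Problem Setting}\label{sec:setting}
Let $\GG$ have no self-loops and have weights $a_{ij}\ge0$, where $a_{ij}>0$ means that agent $i$ receives the messages of agent $j$. Such a $j$ is an \emph{out-neighbor} of $i$. We write $\Nout{i}$ for the set of out-neighbors of $i$, and say that $i$ \emph{hears} the agents in
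\[
\Nout{i+}=\Nout{i}\cup\{i\}.
\]
The Laplacian has entries $L_{ii}=\sum_j a_{ij}$ and $L_{ij}=-a_{ij}$ for $j\ne i$. Weight balance means that $\sum_j a_{ij}=\sum_j a_{ji}$ for all $i$. Strong connectivity means that any agent can be reached from any other by a directed path; in particular, $L_{ii}>0$. The proof of the main theorem uses only the two resulting facts
\begin{equation}\label{eq:facts}
\one^\top\lL=\zero^\top,\qquad\qquad L_{ij}\ne0\iff j\in\Nout{i+}.
\end{equation}
Here $\one$ is the all-ones vector. The $j$th unit vector is denoted by $\be_j$.

The algorithm of~\cite{KCM}, in the form and with the initialization studied in~\cite{EK}, is
\begin{subequations}\label{eq:alg}
\begin{align}
\bv(k+1)&=\bv(k)+\Delta\lL\bx(k), & \bv(0)&=\zero,\label{eq:algv}\\
\bx(k+1)&=\bx(k)+\Delta\big(\br-\bx(k)-\lL\bx(k)-\bv(k)\big), & \bx(0)&\in\real^N.\label{eq:algx}
\end{align}
\end{subequations}
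Agent $i$ chooses $x^i(0)$ freely and transmits $x^i(k)$ at step $k$. The malicious agent is labeled $1$, and it knows $\Delta$ and that $\bv(0)=\zero$. Two executions are therefore indistinguishable exactly when they share
\[
r^1,\qquad \ravg,\qquad v^1(k),\qquad x^l(k)\qquad(l\in\Nout{1+},\ k\ge0).
\]

We allow any stepsize $\Delta\in(0,2)$. This includes the range $0<\Delta<\min\{2,\bar\Delta\}$ of~\cite[Section~2]{EK}, where $\bar\Delta$ is the minimum of $2\operatorname{Re}(\lambda)/|\lambda|^2$ over the nonzero eigenvalues $\lambda$ of $\lL$. In that range every run converges to the average, so every pair $(\br,\bx(0))$ gives an execution. Our proofs do not rely on this fact.

\section{Privacy Preservation Analysis}
We begin by eliminating the auxiliary state.

\begin{lemma}[Algorithm~\eqref{eq:alg} is filtered consensus on masked values]\label{lem:cascade}
Every run of~\eqref{eq:alg} satisfies, for all $k\ge0$,
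\begin{equation}\label{eq:key}
\bx(k+1)=(1-\Delta)\,\bx(k)+\Delta\,(\bI-\Delta\lL)^k\big(\br-\lL\bx(0)\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $\by(k)=\br-\lL\bx(k)-\bv(k)$, so that~\eqref{eq:algx} reads $\bx(k+1)-\bx(k)=\Delta(\by(k)-\bx(k))$. With~\eqref{eq:algv}, this gives
\[
\by(k+1)-\by(k)=-\Delta\lL\big(\by(k)-\bx(k)\big)-\Delta\lL\bx(k)=-\Delta\lL\by(k).
\]
Hence $\by(k)=(\bI-\Delta\lL)^k\by(0)$, and $\by(0)=\br-\lL\bx(0)$.
\end{proof}

Once the masked vector $\br-\lL\bx(0)$ is fixed, the rows of~\eqref{eq:key} are $N$ independent scalar recursions. This is all that the main theorem needs.

\begin{theorem}[Privacy condition of Esteki and Kia]\label{thm:main}
Let the agents run~\eqref{eq:alg} with $\Delta\in(0,2)$ over a strongly connected and weight-balanced digraph, and let agent $1$ be malicious in the sense of Definition~\ref{def:mal}. The privacy of agent $i\ne1$ is preserved if and only if
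\begin{equation}\label{eq:cond}
\Nout{i+}\not\subseteq\Nout{1+}.
\end{equation}
If~\eqref{eq:cond} fails, agent $1$ can compute $r^i$ exactly from the states it hears at $k=0$ and $k=1$.
\end{theorem}
\begin{proof}
Suppose that $j\in\Nout{i+}\setminus\Nout{1+}$. By~\eqref{eq:facts}, $L_{ij}\ne0$ and $L_{1j}=0$. Given an execution and $t\in\real$, make the replacement
\[
\bx(0)\mapsto\bx(0)+t\be_j,\qquad \br\mapsto\br+t\lL\be_j .
\]
This fixes $\br-\lL\bx(0)$, so by~\eqref{eq:key} it changes $\bx(k)$ by $(1-\Delta)^k\,t\be_j$. The change tends to zero. It affects none of the states that agent $1$ hears, and so it does not affect $v^1(k)$, which~\eqref{eq:algv} computes from those states. Also, $r^1$ is unchanged because $L_{1j}=0$, and $\ravg$ is unchanged because $\one^\top\lL=\zero^\top$. The new run is thus an indistinguishable execution, and its $i$th reference value $r^i+tL_{ij}$ ranges over all of $\real$ as $t$ varies.

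Suppose instead that $\Nout{i+}\subseteq\Nout{1+}$. Row $i$ of~\eqref{eq:key} at $k=0$ gives
\begin{equation}\label{eq:recover}
r^i=\frac{x^i(1)-(1-\Delta)\,x^i(0)}{\Delta}+\sum_{j\in\Nout{i+}}L_{ij}\,x^j(0),
\end{equation}
and agent $1$ knows every term on the right.
\end{proof}

\begin{remark}[Wording of the condition]\label{rem:wording}
In~\cite[Theorem~3.3]{EK} the condition is expressed in words as $\Nout{i}\not\subseteq\Nout{1}$. This is~\eqref{eq:cond} once each agent is counted among its own out-neighbors, which has no effect on the algorithm. The arguments of~\cite{EK} fit this reading: the unheard neighbor in the proof of Lemma~3.1 there is different from agent $1$, and Lemma~3.2 there assumes that agent $1$ hears the target agent itself. The sets $\Nout{i}\cup\{i\}$ appear explicitly in the analogous criterion of~\cite{RK}. Without the convention, the two conditions differ in exactly two situations:
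\begin{enumerate}
\item[(i)] $i\in\Nout{1}$ and $\Nout{i}\setminus\Nout{1}=\{1\}$, where Theorem~\ref{thm:main} shows that $r^i$ is disclosed;
\item[(ii)] $i\notin\Nout{1}$ and $\Nout{i}\subseteq\Nout{1}$, where it shows that $r^i$ is private.
\end{enumerate}
Both occur in Section~\ref{sec:example}, so the statement would be false without the convention.
\end{remark}

The proof of the main theorem is now complete. One may still ask whether the shifts $t\lL\be_j$ account for all the uncertainty of agent $1$ about $\br$. Identity~\eqref{eq:key} shows that they do.

\begin{theorem}[Reference vectors consistent with the knowledge of the malicious agent]\label{thm:all}
Under the hypotheses of Theorem~\ref{thm:main}, fix an execution with reference vector $\br$, and let $W=\operatorname{span}\{\be_j: j\notin\Nout{1+}\}$. The reference vectors of the executions indistinguishable from it form exactly the affine space $\br+\lL W$.
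\end{theorem}
\begin{proof}
Applying the replacement in the previous proof once for each $j\notin\Nout{1+}$ reaches every point of $\br+\lL W$.

Conversely, let an indistinguishable execution have reference vector $\br'$ and initial state $\bx(0)+\bw$. Put $\bu=\br'-\br-\lL\bw$. The difference of the two agreement states lies in $W$ at every step. Hence $\bw\in W$ and, by~\eqref{eq:key}, $(\bI-\Delta\lL)^k\bu\in W$ for all $k\ge0$. These vectors span a subspace $U\subseteq W$ that is invariant under $\bI-\Delta\lL$, and therefore under $\lL$.

If a vector in $\ker\lL$ attains its maximum at an agent, it does so at all out-neighbors of that agent, so it is constant by strong connectivity. Vectors in $W$ vanish at agent $1$, so $\lL$ is injective on $W$. It follows that $\lL U=U$. Thus $\bu\in\lL W$, and $\br'-\br=\bu+\lL\bw\in\lL W$.
\end{proof}

\section{Demonstration Example}\label{sec:example}
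Take the undirected cycle on agents $1,2,3,4$, in this order, and attach agent $5$ to agent $1$. Let all weights be $1$ and let $\Delta=1/4$. The eigenvalues of $\lL$ lie in $[0,6]$, so $\Delta<\bar\Delta$. Agent $1$ hears everyone except agent $3$, and $\lL\be_3=(0,-1,2,-1,0)$. The table shows two executions related by the replacement with $j=3$ and $t=16$.
\[
\begin{array}{c|c|c}
 & \text{first execution} & \text{second execution}\\ \hline
\br & (4,\,8,\,12,\,16,\,20) & (4,\,-8,\,44,\,0,\,20)\\
\bx(0) & (0,\,0,\,0,\,0,\,0) & (0,\,0,\,16,\,0,\,0)\\
\bx(1) & (1,\,2,\,3,\,4,\,5) & (1,\,2,\,15,\,4,\,5)\\
\bx(2) & (3.75,\,3.5,\,5.25,\,6,\,7.75) & (3.75,\,3.5,\,14.25,\,6,\,7.75)
\end{array}
\]
The masked vector is $(4,8,12,16,20)$ in both, and the agreement states differ only at agent $3$, by $16\,(3/4)^k$.

By Theorem~\ref{thm:main}, agents $2$, $3$ and $4$ are private, while~\eqref{eq:recover} discloses $r^5=4x^5(1)-2x^5(0)-x^1(0)=20$. Agents $5$ and $3$ are instances of situations (i) and (ii) of Remark~\ref{rem:wording}, respectively. By Theorem~\ref{thm:all}, agent $1$ locates $\br$ on a line with direction $\lL\be_3$. It therefore learns $r^2-r^4=-8$ and $2r^2+r^3=28$, although it can bound none of $r^2$, $r^3$, $r^4$ individually.

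\section{Conclusion}
With its auxiliary states started at zero, algorithm~\eqref{eq:alg} runs Laplacian consensus on $\br-\lL\bx(0)$ and filters the result locally. The reference value of agent $i$ is thus masked by a combination of the initial states of the agents it hears. Over a strongly connected and weight-balanced digraph, a malicious agent that hears all of these agents removes the mask after one step, and one that misses any of them cannot exclude any value of $r^i$. This is the theorem of Esteki and Kia. As in their work, the guarantee rests on the initial states of unheard agents being unknown and unrestricted.

\begin{thebibliography}{99}
\bibitem{EK} A.-S. Esteki and S. S. Kia, ``Deterministic privacy preservation in static average consensus problem,'' arXiv:2012.04213, 2020. Statement and equation numbers refer to this version.

\bibitem{OM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, no.~9, pp.~1520--1533, 2004.

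\bibitem{RGW} M. Ruan, H. Gao, and Y. Wang, ``Secure and privacy-preserving consensus,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, no.~10, pp.~4035--4049, 2019.

\bibitem{NTC} E. Nozari, P. Tallapragada, and J. Cort\'es, ``Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design,'' \emph{Automatica}, vol.~81, pp.~221--231, 2017.

\bibitem{MH} N. E. Manitara and C. N. Hadjicostis, ``Privacy-preserving asymptotic average consensus,'' in \emph{European Control Conference}, pp.~760--765, 2013.

\bibitem{MM} Y. Mo and R. M. Murray, ``Privacy preserving average consensus,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~2, pp.~753--765, 2017.

\bibitem{RK} N. Rezazadeh and S. S. Kia, ``Privacy preservation in continuous-time average consensus algorithm via deterministic additive perturbation signals,'' arXiv:1904.05286, 2019.

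\bibitem{AKL} E. A. Abbe, A. E. Khandani, and A. W. Lo, ``Privacy-preserving methods for sharing financial risk exposures,'' \emph{American Economic Review}, vol.~102, no.~3, pp.~65--70, 2012.

\bibitem{GKC} N. Gupta, J. Katz, and N. Chopra, ``Information-theoretic privacy in distributed average consensus,'' arXiv:1809.01794, 2018. See also their ``Privacy in distributed average consensus,'' \emph{IFAC-PapersOnLine}, vol.~50, no.~1, pp.~9515--9520, 2017.

\bibitem{ML} M. Maithripala and Z. Lin, ``Privacy-preserving dynamic average consensus by masking reference signals,'' arXiv:2602.05803, 2026.

\bibitem{KCM} S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Dynamic average consensus under limited control authority and privacy requirements,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~25, no.~13, pp.~1941--1966, 2015.

\bibitem{VL} B. Van Scoy and L. Lessard, ``A universal decomposition for distributed optimization algorithms,'' arXiv:2206.07096, 2022.
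\end{thebibliography}

\end{document}
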